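# RPZF: Counting and Sampling the Deep Local Optima of Single-Group Multicast Beamforming

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this work, we ask how many essentially different local optima the single-group multicast beamforming (SGMB) problem with $N\ge2$ antennas and $K$ users can have. A local optimum is called $\delta$-deep if every path to a better beamformer loses a factor of at least $1+\delta$ in signal-to-noise ratio (SNR) on the way. For fixed $\delta>0$ and $K/N$ above a constant depending on $\delta$, we prove that the worst-case number of basins of such optima is $(\Theta(K/N))^{N-1}$. The depth condition cannot be dropped: for fixed $N$, there are instances with $\Omega(K^{\lceil 3(N-1)/2\rceil})$ local optima. The upper bound comes from a sampler, random-phase zero-forcing (RPZF), which hits every deep basin with a probability bounded below independently of the channels. It yields a randomized $(1+\delta)$-approximation in $O(K^{N+1})$ arithmetic operations for fixed $N$ and $\delta$. We also prove that, for any $K\ge N$ channels in general position, forcing $N$ random users to unit gain with random phases gives all users at least unit gain with probability exactly $N/K$.**

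## I. Introduction

This paper concerns the landscape of the single-group multicast beamforming (SGMB) problem, in which one beamformer of fixed power is chosen to maximize the smallest signal-to-noise ratio (SNR) among $K$ users. The transmitter has $N$ antennas, and the problem is NP-hard [1].

Large instances are usually handled by local methods, such as successive linear approximation (SLA) [2] and the linear programming-assisted subgradient descent (LPA-SD) of Jiang, Liu and So [3]. These methods seek a critical point. The authors of [3] observed similar SNRs across several such methods and suggested the shared initial point as one reason. On the other hand, Lu and Liu [4] found instances on which SLA misses the optimal value by more than 50%. A distinctive feature of LPA-SD is that it treats users whose SNRs differ by less than a tolerance as tied. This suggests a question: *once small differences in SNR are ignored, how many local optima remain, and how should initial points be drawn so that none is missed?*

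For real channels in general position and real beamformers, the count is classical. The hyperplanes on which some user receives nothing cut out $\sum_{j<N}\binom{K-1}{j}$ chambers up to sign [5], and each contains exactly one local optimum. However, complex hyperplanes separate nothing, and the search space has real dimension $2N-2$. For fixed $N$ and generic channels, the theory of lower envelopes [6] only bounds the number of active sets by $O(K^{2N-2+\epsilon})$. Global algorithms have a similar or larger cost. General real algebraic methods [7] test a target SNR exactly in $O(K^{2N-1})$ operations for fixed $N$, and the branch-and-bound method of [4] has an iteration bound exponential in $K$.

In this paper, we measure the depth of a local optimum by the relative loss of SNR needed to escape from it. At any fixed depth, we show that the worst-case count has exponent $N-1$ in $K$, as in the real case. The upper bound holds for arbitrary channels, and it is tight up to a constant factor per antenna when $K/N$ is sufficiently large. Without a depth condition, we show that the exponent is at least $\lceil 3(N-1)/2\rceil$. The upper bound rests on the fact that a simple sampler, termed *random-phase zero-forcing* (RPZF), draws from the complex Monge–Ampère measure of the objective. The total mass of this measure is bounded independently of the channels, while every deep basin holds a definite amount of it. We are not aware of earlier results of this kind for the SGMB problem.

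Several ingredients come from elsewhere. Counting only the features that survive a fixed perturbation is the idea of the coarse counts of Buhovsky et al. [8], who treat zeros of holomorphic maps by polynomial approximation. Our mass estimates adapt standard comparison arguments of pluripotential theory [9], [10], and Monge–Ampère measures of maxima were studied in [11]. The number $\binom{K-1}{N-1}$ that appears below is known as the degree of a generic reciprocal linear space [12]. Our $N/K$ law extends Rayleigh's theorem on planar random walks and Bernardi's triangle identity [13]. Finally, beamformers built from at most $N$ selected users have been used as heuristics in [14].

## II. Problem Formulation

Let $N\ge2$ and $n=N-1$. User $k$ has channel $\mathbf h_k\in\mathbb C^N\setminus\{\mathbf 0\}$ and noise variance $\sigma_k^2$. Writing $\ell_k(\mathbf w)=\mathbf h_k^H\mathbf w/\sigma_k$, the SGMB problem is

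$$\max_{\mathbf w\ne\mathbf 0}\ \varphi(\mathbf w),\qquad \varphi(\mathbf w)=\min_{1\le k\le K}\frac{|\ell_k(\mathbf w)|^2}{\|\mathbf w\|^2}. \tag{P}$$

We regard $\varphi$ as a function on the projective space $\mathbb{CP}^n$ and set $X=\{\varphi>0\}$. If two of the forms $\ell_k$ are proportional, then deleting the stronger one leaves $\varphi$ unchanged. Hence, we assume that no two are proportional. The channels are *in general position* if any $\min\{N,K\}$ of them are linearly independent. This is assumed only where stated.

Given $\delta>0$ and $\mathbf a\in X$, let $\Omega_\delta(\mathbf a)$ be the connected component containing $\mathbf a$ of the open set

$$\{\mathbf w:\ \varphi(\mathbf w)>\varphi(\mathbf a)/(1+\delta)\}.$$

We call $\mathbf a$ a *$\delta$-deep local optimum* if it maximizes $\varphi$ on $\Omega_\delta(\mathbf a)$, and we then call $\Omega_\delta(\mathbf a)$ a *$\delta$-basin*. For example, $\delta=1$ means that escaping costs at least 3 dB. Our tolerance is multiplicative, whereas that of [3] is additive. Let $T_\delta(N,K)$ be the largest number of $\delta$-basins in an instance with $N$ antennas and at most $K$ users.

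Distinct $\delta$-basins are disjoint. Indeed, suppose that the basins of $\mathbf a$ and $\mathbf b$ meet and $\varphi(\mathbf a)\ge\varphi(\mathbf b)$. Then $\Omega_\delta(\mathbf a)\subset\Omega_\delta(\mathbf b)$, which forces $\varphi(\mathbf a)=\varphi(\mathbf b)$, so the two basins coincide.

Note that a critical point need not be a deep local optimum. However, for every $\mathbf a\in X$, a maximizer $\mathbf b$ of $\varphi$ on $\Omega_\delta(\mathbf a)$ exists and is $\delta$-deep, because $\Omega_\delta(\mathbf b)\subset\Omega_\delta(\mathbf a)$. Thus, any output of LPA-SD with positive SNR can be joined to a $\delta$-deep local optimum along a path that loses less than a factor $1+\delta$.

## III. Random-Phase Zero-Forcing (RPZF)

Our sampler is shown in Algorithm 1. It adds $n$ virtual users, whose role is to confine the beamformer to a random subspace.

---

**Algorithm 1** RPZF: One run of the sampler for Problem (P)

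1. Draw independent virtual channels $\mathbf g_1,\dots,\mathbf g_n\sim\mathcal{CN}(\mathbf 0,\mathbf I_N)$.
2. Choose $N$ of the $K+n$ actual and virtual users uniformly at random. Let $I$ be the set of actual users chosen.
3. Draw independent uniform phases $\theta_k$ for $k\in I$.
4. Solve the $N\times N$ linear system given by $\ell_k(\mathbf w)=e^{\mathrm i\theta_k}$ for $k\in I$ and $\mathbf g_m^H\mathbf w=0$ for the chosen virtual users.
5. **If** the system is nonsingular and $|\ell_k(\mathbf w)|\ge1$ for all $k$, **then** accept $\mathbf w/\|\mathbf w\|$; **else** reject.

---

If $|I|=j$, then $1\le j\le N$, and the virtual equations define a uniformly random $j$-dimensional subspace $S\subset\mathbb C^N$. For a Borel set $A\subset X$, let $\pi_I(A)$ be the probability, given $I$, that the run accepts a point of $A$. Each $I$ arises from $\binom{n}{N-j}=\binom n{j-1}$ choices in Step 2. Hence, the measure

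$$\nu=\sum_{j=1}^N\binom n{j-1}\sum_{|I|=j}\pi_I \tag{1}$$

satisfies

$$\Pr(\text{a run accepts a point of }A)=\nu(A)\Big/\binom{K+n}{N}. \tag{2}$$

To analyze $\nu$, we use three standard facts about plurisubharmonic (psh) functions [9], [10, Ch. III]. Let $dd^c=(\mathrm i/\pi)\partial\bar\partial$, so that the Fubini–Study form $\omega=dd^c\ln\|\mathbf w\|$ satisfies $\int_{\mathbb{CP}^n}\omega^n=1$.

**(F1)** A continuous psh function $u$ on an open subset of $\mathbb C^n$ has a positive Monge–Ampère measure $\mathrm{MA}(u)=(dd^cu)^n$. It depends weakly continuously on $u$ under uniform convergence, and $\mathrm{MA}(bu+c)=b^n\mathrm{MA}(u)$ for constants $b>0$ and $c$. For $r>0$, the measure $\mathrm{MA}(\ln\max\{\|\mathbf z\|,r\})$ is a probability measure on the sphere $\|\mathbf z\|=r$.

**(F2)** (Comparison principle.) Let $G\subset\mathbb C^n$ be bounded and open, and let $u,v$ be continuous and psh near $\overline G$. If $u\ge v$ on $\partial G$, then

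$$\int_{G\cap\{u<v\}}\mathrm{MA}(v)\le\int_{G\cap\{u<v\}}\mathrm{MA}(u).$$

If $u=v$ near $\partial G$, then $\int_G\mathrm{MA}(u)=\int_G\mathrm{MA}(v)$.

**(F3)** (Crofton's formula.) If $\alpha$ is a continuous $(j-1,j-1)$-form on $\mathbb{CP}^n$ and $S$ is a uniformly random $j$-dimensional subspace, then $\int\alpha\wedge\omega^{N-j}=\mathbb E_S\int_{\mathbb P(S)}\alpha$.

We identify $X$ with an open subset of the chart $\{\ell_1=1\}\cong\mathbb C^n$ and define

$$U=-\tfrac12\ln\varphi=\ln\|\mathbf w\|+\max_k\,(-\ln|\ell_k(\mathbf w)|).$$

Each $-\ln|\ell_k|$ is pluriharmonic on $X$. Thus, $U$ is continuous and psh on $X$, and its sublevel sets $\{U\le c\}$ are compact. We have the following result:

**Proposition 1.** *We have $\mathrm{MA}(U)=\nu$ on $X$.*

*Proof.* For an integer $p\ge1$, let $F=(\ell_k^{-p})_{k\le K}$, $V_p=p^{-1}\ln\|F\|$ and $U_p=\ln\|\mathbf w\|+V_p$. Then $U_p$ is smooth and psh on $X$, and $0\le U_p-U\le(\ln K)/(2p)$. Let $\chi$ be continuous with compact support in $X$. Expanding $(\omega+dd^cV_p)^n$ and applying (F3) gives

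$$\int\chi\,\mathrm{MA}(U_p)=\sum_{j=1}^N\binom n{j-1}\mathbb E_S\int_{\mathbb P(S)}\chi\,(dd^cV_p)^{j-1}, \tag{3}$$

where $\dim S=j$ in the $j$th term. By (F1) and (1), it suffices to show that the $j$th expectation tends to $\sum_{|I|=j}\int\chi\,d\pi_I$ as $p\to\infty$.

For $j=1$, the set $\mathbb P(S)$ is a uniformly random point. Almost surely, exactly one user is weakest there, and the run accepts precisely when that user is chosen. This proves the claim for $j=1$.

Now, let $j\ge2$. In local holomorphic coordinates on $\mathbb P(S)$, the pullback $(dd^c\ln\|F\|)^{j-1}$ of the Fubini–Study form has density

$$\frac{(j-1)!}{\pi^{j-1}}\cdot\frac{\|F\wedge\partial_1F\wedge\dots\wedge\partial_{j-1}F\|^2}{\|F\|^{2j}}.$$

The squared norm in the numerator is the sum of the squared moduli of the $j\times j$ minors. The same formula applies to each subvector $F_I=(\ell_k^{-p})_{k\in I}$ with $|I|=j$. Therefore,

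$$(dd^cV_p)^{j-1}=\sum_{|I|=j}\left(\frac{\|F_I\|}{\|F\|}\right)^{2j}\mu_{I,p},\qquad \mu_{I,p}=p^{1-j}(dd^c\ln\|F_I\|)^{j-1}. \tag{4}$$

If the forms $\ell_k$, $k\in I$, are dependent on $S$, then $[F_I]$ factors through a space of dimension less than $j-1$. In this case $\mu_{I,p}=0$, and the run rejects.

Otherwise, $\zeta_k=\ell_k(\mathbf w)$, $k\in I$, are homogeneous coordinates on $\mathbb P(S)$. The map $[\zeta_k]\mapsto[\zeta_k^{-p}]$ is a $p^{j-1}$-fold covering of the set where no coordinate vanishes. The Fubini–Study measure is the law of $[\sqrt{E_k}e^{\mathrm i\theta_k}]$, where the $E_k$ are standard exponential, the $\theta_k$ are uniform, and all are independent. Its normalized pullback $\mu_{I,p}$ is therefore the law of the point $\mathbf w_p\in S$ defined by

$$\ell_k(\mathbf w_p)=E_k^{-1/(2p)}e^{\mathrm i\theta_k},\qquad k\in I.$$

As $p\to\infty$, the point $\mathbf w_p$ converges to the solution $\mathbf w$ of Step 4. Moreover, at $\mathbf w_p$ we have

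$$\frac{\|F_I\|^2}{\|F\|^2}=\frac{\sum_{k\in I}E_k}{\sum_{k\in I}E_k+\sum_{k\notin I}|\ell_k(\mathbf w_p)|^{-2p}}.$$

This ratio tends to $1$ if $|\ell_k(\mathbf w)|>1$ for all $k\notin I$. It tends to $0$ if $|\ell_k(\mathbf w)|<1$ for some $k$.

It remains to exclude ties. For almost every $S$, any two of the forms remain independent on $S$. Thus, for $k\notin I$, we have $\ell_k(\mathbf w)=\sum_{i\in I}c_ie^{\mathrm i\theta_i}$ with at least two nonzero coefficients. The squared modulus of this sum is a nonconstant real-analytic function of the phases, so it equals $1$ with probability zero. Hence, the weight in (4) converges almost surely to the indicator of acceptance, and dominated convergence finishes the proof. □

Proposition 1 allows us to compute the total mass of $\nu$ by deforming the instance.

**Theorem 1.** *For all channels, we have*

$$\nu(X)\le\binom{K+n-1}{n}, \tag{5}$$

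*with equality in general position. Moreover, suppose that $K\ge N$ and the channels are in general position. Choose $N$ actual users uniformly at random and solve $\ell_k(\mathbf w)=e^{\mathrm i\theta_k}$ for them, with independent uniform phases. Then*

$$\Pr\big(|\ell_k(\mathbf w)|\ge1\text{ for all }k=1,\dots,K\big)=\frac NK. \tag{6}$$

*Proof.* Replace $\ell_1$ by $\epsilon\ell_1$, where $0<\epsilon<1$, and mark the resulting objects with a superscript $\epsilon$. The set $X$ is unchanged, and $|U^\epsilon-U|\le|\ln\epsilon|$. For $b>1$, the sets $G_c=\{bU-c<U^\epsilon\}$ are relatively compact in $X$ and increase to $X$ as $c\to\infty$. By (F2) and Proposition 1, we have $\nu^\epsilon(G_c)\le b^n\nu(X)$. Letting $c\to\infty$ and $b\downarrow1$, and then exchanging the roles of $U$ and $U^\epsilon$, we obtain $\nu^\epsilon(X)=\nu(X)$.

Next, let $\epsilon\downarrow0$. If $1\notin I$, then the solution $\mathbf w$ does not depend on $\epsilon$, while acceptance requires $\epsilon|\ell_1(\mathbf w)|\ge1$. Hence, $\pi_I^\epsilon(X)\to0$. There are $\binom{K-1}{j-1}$ sets of size $j$ containing user 1, and each has $\pi_I^\epsilon(X)\le1$. By Vandermonde's identity,

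$$\nu(X)\le\sum_{j=1}^N\binom n{j-1}\binom{K-1}{j-1}=\binom{K+n-1}{n}.$$

Suppose that the channels are in general position, $1\in I$ and $|I|=j$. Almost surely, any $j$ of the forms are independent on $S$. Then $\epsilon\mathbf w\to e^{\mathrm i\theta_1}\mathbf w^0$, where $\mathbf w^0\in S$ satisfies $\ell_1(\mathbf w^0)=1$ and $\ell_i(\mathbf w^0)=0$ for $i\in I\setminus\{1\}$. Independence gives $\ell_k(\mathbf w^0)\ne0$ for $k\notin I$, so $|\ell_k(\mathbf w)|\to\infty$. Thus, $\pi^\epsilon_I(X)\to1$, and (5) is an equality.

Finally, let $m_j=\sum_{|I|=j}\pi_I(X)$. We show by induction on $N$ that $m_N=\binom{K-1}{N-1}$ in general position. We have already seen that $m_1=1$. For $2\le j<N$, restriction to $S$ almost surely gives an instance with $j$ antennas in general position, so the induction hypothesis yields $m_j=\binom{K-1}{j-1}$. Equality in (5) then forces $m_N=\binom{K-1}{N-1}$. Dividing by $\binom KN$ gives (6). □

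Note that (6) involves no randomness in the channels. When $K=N+1$ and $\ell_K=\ell_1+\dots+\ell_N$, symmetry turns (6) into Rayleigh's theorem: a planar walk of $N$ random unit steps ends within distance $1$ of its start with probability $1/(N+1)$. The case $N=2$, $K=3$ is the triangle identity of [13, Lemma 2].

We now show that every basin receives a definite share of $\nu$. Define

$$s=(1+\delta)^{1/4},\qquad \kappa=\kappa(\delta)=\frac1{\ln s}\ln\frac{s^2+1}{s-1}.$$

For $0<\delta\le1$, we have $s-1\ge\ln s\ge\delta/6$ and $s^2+1\le5/2$, so that $\kappa\le(6/\delta)\ln(15/\delta)$.

**Theorem 2.** *For all channels, all $\delta>0$ and all $\mathbf a\in X$, we have $\nu(\Omega_\delta(\mathbf a))\ge\kappa^{-n}$. Consequently,*

$$T_\delta(N,K)\le\kappa^{N-1}\binom{K+N-2}{N-1}. \tag{7}$$

*Proof.* Scaling all channels by a common factor changes neither $\nu$ nor $\Omega=\Omega_\delta(\mathbf a)$, so we may assume that $\varphi(\mathbf a)=1$. Then $\Omega$ is the component of $\{U<2\ln s\}$ containing $\mathbf a$.

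The maps $\Phi_k(\mathbf w)=\mathbf w/\ell_k(\mathbf w)$ are holomorphic on $X$, and $e^U=\max_k\|\Phi_k\|$. Define

$$D(\mathbf w)=\max_k\|\Phi_k(\mathbf w)-\Phi_k(\mathbf a)\|,\qquad L_\eta=\ln\max\{D,\eta\}\quad(\eta>0).$$

Each $L_\eta$ is continuous and psh on $X$. Since $\|\Phi_k(\mathbf a)\|\le1$ for all $k$, we have

$$e^U\le1+D,\qquad D\le1+e^U. \tag{8}$$

Let $\rho=s-1$, and let $G$ be the component of $\{D<\rho\}$ containing $\mathbf a$. By (8), we have $U<\ln s$ on $G$. Hence, $G\subset\Omega$, the closure of $G$ is compact in $X$, and $D=\rho$ on $\partial G$.

We first claim that

$$\int_G\mathrm{MA}(L_\eta)\ge1\qquad\text{for }0<\eta<\rho. \tag{9}$$

The functions $L_\eta$ for any two such values of $\eta$ agree near $\partial G$, so the integral does not depend on $\eta$ by (F2). Let $\mathbf z$ be affine coordinates centered at $\mathbf a$. There is a constant $C_1>0$ with $D\le C_1\|\mathbf z\|$ near $\mathbf a$. Fix $c\in(0,1)$, and choose $C_2$ such that $c\ln\max\{\|\mathbf z\|,1\}-C_2\le\ln\rho$ on $\overline G$. For all sufficiently small $r\in(0,1)$, the ball $\{\|\mathbf z\|\le r\}$ lies in $G$, we have $D\le C_1r<\rho$ on it, and

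$$c\ln r-C_2>\ln(C_1r).$$

Take $\eta=C_1r$ and $v=c\ln\max\{\|\mathbf z\|,r\}-C_2$. Then $v\le L_\eta$ on $\partial G$ and $v>L_\eta$ on the closed ball. By (F1) and (F2), the integral in (9) is at least $c^n$. Letting $c\uparrow1$ proves the claim.

Now, let $R=s^2+1$ and $0<b<1/\kappa$. Since $b\ln(R/\rho)<\ln s$, we can choose $\eta\in(0,\rho)$ with $b\ln(R/\eta)<\ln s$. Consider

$$v=2\ln s+b\,(L_\eta-\ln R).$$

On $\partial\Omega$, we have $U=2\ln s$, and (8) gives $D\le R$. Thus, $v\le U$ there. On $G$, we have

$$v\ge2\ln s-b\ln(R/\eta)>\ln s>U.$$

It follows from Proposition 1, (F2) and (9) that

$$\nu(\Omega)\ge\int_{\Omega\cap\{U<v\}}\mathrm{MA}(v)\ge b^n\int_G\mathrm{MA}(L_\eta)\ge b^n.$$

Letting $b\uparrow1/\kappa$ gives the first assertion. Since distinct $\delta$-basins are disjoint, (7) follows from (5). □

The same estimate gives a guarantee for restarts.

**Corollary 1.** *Let $\delta>0$ and $0<\beta<1$. For all channels, with probability at least $1-\beta$, the best point accepted in*

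$$\left\lceil\kappa^{N-1}\binom{K+N-1}{N}\ln\frac1\beta\right\rceil$$

*independent runs of Algorithm 1 has SNR greater than $(\max\varphi)/(1+\delta)$. If $\ln(1/\beta)$ is replaced by $\ln(T/\beta)$, where $T$ is the right-hand side of (7), then with probability at least $1-\beta$ every $\delta$-basin contains an accepted point.*

*Proof.* By (2) and Theorem 2, one run hits a given $\delta$-basin with probability at least $\kappa^{-n}/\binom{K+n}N$. Apply this to the basin of a global optimum for the first claim, and take a union bound over all basins for the second. □

In exact arithmetic, one run costs $O(N^3+KN)$ operations. For fixed $N$, $\delta$ and $\beta$, the approximation therefore costs $O(K^{N+1})$ operations, with no dependence on the norms or conditioning of the channels. Since LPA-SD never decreases the SNR, starting it from the best accepted point preserves the guarantee.

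## IV. Worst-Case Instances

We now show that (7) has the right dependence on $N$ and $K$, and that it fails without a depth condition. Both constructions use the following lemma.

**Lemma 1.** *Let $A_1,\dots,A_K$ be nonzero complex affine functions on $\mathbb C^n$, and let $\psi=\min_k|A_k|^2$. Suppose that $B_1,\dots,B_T\subset\mathbb C^n$ are compact sets with pairwise disjoint interiors and*

$$\max_{B_i}\psi>(1+\delta)\max_{\partial B_i}\psi,\qquad i=1,\dots,T.$$

*Then $T_\delta(N,K)\ge T$.*

*Proof.* For $\tau>0$, there are linear forms on $\mathbb C^N$ with $\ell_k(1,\tau\mathbf z)=A_k(\mathbf z)$. For these forms,

$$\varphi(1,\tau\mathbf z)=\frac{\psi(\mathbf z)}{1+\tau^2\|\mathbf z\|^2}.$$

If $\tau$ is small, then the strict inequalities also hold for $\varphi$ in the coordinates $\mathbf z$. Let $\mathbf a_i$ maximize $\varphi$ on $B_i$. The connected set $\Omega_\delta(\mathbf a_i)$ misses $\partial B_i$, so it lies in the interior of $B_i$. Hence, these sets are distinct $\delta$-basins. □

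**Theorem 3.** *Let $\delta>0$, and let $q$ be a positive integer with $q^2>1+\delta$. For all $N\ge2$ and $K\ge4q(N-1)$, we have*

$$\left(\frac1{8q}\cdot\frac K{N-1}\right)^{N-1}\le T_\delta(N,K)\le\left(2e\kappa\cdot\frac K{N-1}\right)^{N-1}.$$

*Proof.* The upper bound follows from (7) and $\binom{K+n-1}{n}\le(2eK/n)^n$.

For the lower bound, let $m=\lfloor K/(4qn)\rfloor\ge K/(8qn)$. Consider the unit squares $Q_c=[c-1,c]\times[0,1]\subset\mathbb C$ for $c=1,\dots,m$. Let $Z$ consist of the points on their edges whose coordinates are multiples of $1/q$, so that $|Z|\le4qm$. Take the affine functions $z_j-\zeta$ for $j\le n$ and $\zeta\in Z$. There are at most $K$ of them.

At the center of each of the $m^n$ cells $Q_{c_1}\times\dots\times Q_{c_n}$, we have $\psi\ge1/4$. On the boundary of a cell, some coordinate lies within $1/(2q)$ of $Z$, so $\psi\le1/(4q^2)$. Lemma 1 gives $T_\delta(N,K)\ge m^n$. □

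On these instances, any distribution of initial points gives some basin probability at most $(8qn/K)^n$. By Theorems 1 and 2, an accepted RPZF point lies in each basin with probability at least $(n/(2e\kappa K))^n$. Hence, in the worst case, accepted RPZF points cover the basins optimally up to a constant factor per antenna. Uniformly random points have no such guarantee, since the constructed basins shrink to a single point as $\tau\to0$ in Lemma 1.

Shallow optima can be far more numerous. The next construction uses the $n$ real parts of the variables to select discs and the $n$ imaginary parts to select vertices of polygons.

**Theorem 4.** *Let $d=\lceil3(N-1)/2\rceil$ and $K\ge3d+1$. There exists a $\delta>0$, depending on $N$ and $K$, such that*

$$T_\delta(N,K)\ge\left\lfloor\frac{K-1}d\right\rfloor^{d}.$$

*Proof.* Let $m=\lfloor(K-1)/d\rfloor\ge3$. Write $z_j=x_j+\mathrm iy_j$, and let $\gamma(y)=-\sqrt{1-y^2}$, which is strictly convex on $[-1,1]$.

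Choose a convex $m$-gon $\Pi$ whose vertices lie on the closed curve $\gamma(y)+\gamma(y')=-3/2$ in $(-1,1)^2$. On $\Pi$, we have $\gamma(y)+\gamma(y')\le-3/2$, with equality only at the vertices. Choose also nodes $-1=t_0<t_1<\dots<t_{m+1}=1$. Let $\Gamma$ be the maximum of the $m+1$ affine functions that interpolate $\gamma$ at consecutive nodes. On $[-1,1]$, we have $\Gamma\ge\gamma$, with equality only at the nodes.

Let $f=\sum_jx_j$ if $n$ is even and $f=\sum_jx_j-\Gamma(y_n)$ if $n$ is odd. Consider the auxiliary problem

$$\begin{aligned}\max\quad&f(\mathbf z)\\ \text{s.t.}\quad&|z_j-3c|\ge1,&&j=1,\dots,n,\ \ c=1,\dots,m,\\ &(y_{2i-1},y_{2i})\in\Pi,&&i=1,\dots,\lfloor n/2\rfloor.\end{aligned} \tag{Q}$$

Select $c_j\in\{1,\dots,m\}$ for each $j$ and a vertex of $\Pi$ for each pair $(y_{2i-1},y_{2i})$. If $n$ is odd, select also $y_n\in\{t_1,\dots,t_m\}$. Setting $x_j=3c_j+\gamma(y_j)$ then defines a feasible point $\mathbf z^*$. There are $m^{n+\lceil n/2\rceil}=m^d$ such points.

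Near $\mathbf z^*$, the disc constraints read $x_j\le3c_j+\gamma(y_j)$. By the properties of $\Pi$ and $\Gamma$, every nearby feasible point satisfies

$$f(\mathbf z)\le3\sum_jc_j-\tfrac32\lfloor n/2\rfloor=f(\mathbf z^*),$$

with equality only at $\mathbf z^*$. Hence, we can surround these points by disjoint closed balls, in each of which the center is the unique feasible maximizer. Each $\mathbf z^*$ is also a limit of strictly feasible points, obtained by moving the pairs into the interior of $\Pi$ and decreasing the $x_j$.

We now encode (Q) by users. Every real affine function $\xi$ on $\mathbb C^n$ is the real part of a complex affine function $\tilde\xi$. For $\eta>0$, take the following affine functions:

1. $z_j-3c$ for each disc constraint;
2. $1+\sqrt\eta\,\tilde\xi$ for each of the $m\lfloor n/2\rfloor$ linear inequalities $\xi\ge0$ describing the polygon constraints;
3. $1+\eta\,\tilde\xi$ for each of the affine pieces $\xi$ whose minimum is $f$.

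The third group has one member if $n$ is even and $m+1$ members if $n$ is odd. The total is therefore $dm+1\le K$. Let $\psi_\eta$ be the minimum of the squared moduli of these functions, and put $f_\eta=(\sqrt{\psi_\eta}-1)/\eta$. Uniformly on compact sets,

$$f_\eta=\min\left\{\min_{j,c}\frac{|z_j-3c|-1}\eta,\ \ \min_\xi\frac\xi{\sqrt\eta}+O(1),\ \ f+O(\eta)\right\},$$

where the middle term ranges over the polygon inequalities and is absent if $n=1$.

As $\eta\downarrow0$, we thus have $f_\eta\to f$ at every strictly feasible point. Moreover, if $\mathbf z_\eta\to\mathbf z$ along a sequence on which $f_\eta(\mathbf z_\eta)$ is bounded below, then $\mathbf z$ is feasible and $\limsup f_\eta(\mathbf z_\eta)\le f(\mathbf z)$. For the ball $B$ centered at $\mathbf z^*$, these two facts and the compactness of $\partial B$ give

$$\limsup_{\eta\downarrow0}\max_{\partial B}f_\eta<f(\mathbf z^*)\le\liminf_{\eta\downarrow0}\max_Bf_\eta.$$

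Hence, for one sufficiently small $\eta$, we have $\max_B\psi_\eta>\max_{\partial B}\psi_\eta$ for all $m^d$ balls. Lemma 1 applies with a sufficiently small $\delta>0$, and the proof is completed. □

For example, two antennas admit $\Omega(K^2)$ local optima but only $O(K)$ basins of any fixed depth. For four antennas, the corresponding orders are $\Omega(K^5)$ and $O(K^3)$.

## V. Conclusion

We have shown that, for fixed $\delta$ and sufficiently large $K/N$, the SGMB problem has $(\Theta(K/N))^{N-1}$ basins of depth $\delta$ in the worst case. RPZF samples all of them with a channel-independent guarantee, whose cost is polynomial in $K$ but exponential in $N$. We have not evaluated it numerically. Two questions remain open. The first is the sharp dependence of (7) on $\delta$, which Theorem 4 shows cannot be removed. The second is whether $\lceil3(N-1)/2\rceil$ is the exact exponent for local optima of unrestricted depth.
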